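# A Short Proof of the Bias and Variance Bounds in Gradient-based Meta-Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based Meta-RL (GMRL) estimates a meta-gradient by differentiating through $K$ sampled policy updates. The main theorem of Feng, Liu et al. [1] bounds the bias and the variance of this estimate. We derive both bounds from one conditional mean-square inequality, which follows from a three-term identity. The proof needs no recursion for the errors, no variance decomposition and no Lipschitz condition on second derivatives. It gives the published bias bound with the additive term $K-1$ improved to $\min\{K-1,1\}$. The published variance bound is **false as displayed**, because three terms present in its derivation are missing from its statement. We prove it with these terms restored. A scalar example shows that all three are necessary and that our variance bound is optimal up to a constant whenever outer-loop gradient noise is allowed.

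## 1 Introduction

Meta-Reinforcement Learning tunes one component of a learning algorithm, such as a discount factor or an intrinsic reward, according to how the agent performs after learning. In the gradient-based version, a meta-parameter $\phi$ steers $K$ updates of a policy parameter $\theta$ with learning rate $\alpha>0$:

$$
\max_\phi\ J^K(\phi):=J^{\rm Out}(\phi,\theta^K),\qquad \theta^{i+1}=\theta^i+\alpha\nabla_\theta J^{\rm In}(\phi,\theta^i),\quad 0\le i<K. \tag{1}
$$

Sampling disturbs $\nabla_\phi J^K$ in two ways. The sampled iterates leave the exact path, and the second derivatives along the path are estimated with bias and noise. Theorem 4.5 of [1] bounds the resulting bias and variance.

The proof in [1] solves three recursions: for the distance between the paths, for the difference of two Hessian products, and for the fluctuation of a random Hessian product. It treats the bias first, and then the two halves of the law of total variance.

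In this paper, we replace that argument by two observations.

**1)** The theorem does not require comparing the Hessian products. For $K=1$ they are empty. For $K\ge2$ the additive term $K-1$ in the statement is large enough to bound each product separately.

**2)** The bias needs no calculation of its own. Given the sampled path, the mean of the estimator is again an estimator of the same form, with the same second-order biases and no noise. One inequality therefore yields both bounds.

Our version of the theorem is Theorem 4.5, and its entire proof is Appendices B and C.1. Corollary 4.6 translates it into the published form. Proposition 4.7 adds bounds that vanish with the estimation errors.

Two points in the statement of [1] must be corrected, and we give counterexamples for both. The variance display omits three terms (Section 5). Also, one Lipschitz condition is printed in the variable $\phi$ but used in the variable $\theta$; this matters only for $K=1$ (Appendix A).

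## 2 Related Work

The problem, the estimator and the theorem are due to Feng, Liu et al. [1], and we know of no other proof of their result. Earlier, Fallah et al. [2] bounded the bias and second moment of the one-step MAML estimator, and Ji et al. [3] treated several steps with unbiased Hessian samples. The second-moment bound in [3] already contains our growth factor $\beta^2$ in the case of zero Hessian bias. Recently, Beikmohammadi et al. [4] bounded both the variance and the mean squared error of one-step MAML-RL by a single three-term expression. We use the mean squared error in the same way. These three works do not cover a general meta-parameter with biased second-order estimates over several steps.

**Stochastic hypergradients.** Grazzi et al. [5] analyse implicit differentiation by separating the bias from the two parts of the total variance, as [1] does. Ablin et al. [6] and Iutzeler et al. [7] study the derivatives of SGD iterates as a perturbed recursion, under strong convexity. We borrow that viewpoint for Proposition 4.7 only.

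**Products of random matrices.** Second moments of independent products are commonly controlled by splitting each factor into its mean and an orthogonal fluctuation; see Huang et al. [8, Section 2.3]. The norm properties in Appendix B are a form of this standard argument, and we prove them in place.

## 3 A Framework for Meta-gradient Estimation

We work in the setting of [1]. Fix $K\ge1$ and $\phi$, let $\theta^0$ not depend on $\phi$, and let $J^{\rm Out}$ and $\nabla_\theta J^{\rm In}$ be differentiable. As functions of $\theta$, write

$$
u=\nabla_\phi J^{\rm Out},\qquad v=\nabla_\theta J^{\rm Out},\qquad M=\nabla_\phi\nabla_\theta J^{\rm In},\qquad H=\nabla^2_\theta J^{\rm In}.
$$

On the exact path put $u_K=u(\theta^K)$, $v_K=v(\theta^K)$, $M_i=M(\theta^i)$ and $A_i=I+\alpha H(\theta^i)$. Norms are Euclidean for vectors and spectral for matrices, and $\mathbb V[X]=\mathbb E\|X-\mathbb EX\|^2$.

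**Proposition 3.1 (Exact meta-gradient).** *The gradient $G=\nabla_\phi J^K(\phi)$ equals*

$$
G=u_K+Tv_K,\qquad T=\alpha\sum_{i=0}^{K-1}M_iA_{i+1}\cdots A_{K-1}. \tag{2}
$$

*Proof.* By the chain rule, $T_i=\nabla_\phi\theta^i$ satisfies $T_0=0$ and $T_{i+1}=T_iA_i+\alpha M_i$, and $G=u_K+T_Kv_K$. Unrolling gives $T_K=T$. ∎

**The estimator.** The sampled path is $\hat\theta^0=\theta^0$, $\hat\theta^{i+1}=\hat\theta^i+\alpha\hat g_i$, where $\hat g_i$ estimates $\nabla_\theta J^{\rm In}(\phi,\hat\theta^i)$. Given this path, we draw mutually independent batches, as in the proof in [1]:

- for each $i$, one batch gives $\hat M_i$, the average of $|\tau|$ independent copies of a single-trajectory estimate $\tilde M(\hat\theta^i)$;
- for each $i$, another batch gives $\hat H_i$ from $\tilde H(\hat\theta^i)$ in the same way;
- a last batch gives estimates $\hat u,\hat v$ of $u(\hat\theta^K),v(\hat\theta^K)$, which may depend on each other.

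With $\hat A_i=I+\alpha\hat H_i$, the estimated meta-gradient is

$$
\hat G=\hat u+\hat T\hat v,\qquad \hat T=\alpha\sum_{i=0}^{K-1}\hat M_i\hat A_{i+1}\cdots\hat A_{K-1}. \tag{3}
$$

Its bias is $\hat\Delta^K=\|\mathbb E\hat G-G\|$ and its variance is $(\hat\sigma^K)^2=\mathbb V[\hat G]$. The errors of its ingredients are measured by

$$
e=\|\hat\theta^K-\theta^K\|,\qquad \hat\Delta_J=\sup_\theta\|\mathbb E\tilde M(\theta)-M(\theta)\|,\qquad \hat\sigma_J^2=\sup_\theta\frac{\mathbb V[\tilde M(\theta)]}{|\tau|}, \tag{4}
$$

and by $\hat\Delta_H,\hat\sigma_H^2$, defined likewise from $\tilde H$. We abbreviate $D=\hat\Delta_J^2+\hat\sigma_J^2$. Our upper bounds remain valid if these suprema are replaced by larger numbers, such as their Frobenius-norm versions.

## 4 Theoretical Analysis of the Estimator

We use the following parts of the three assumptions in [1]. Appendix A compares the two lists.

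**Assumption 4.1 (Lipschitz continuity).** There are positive constants such that $\|u\|\le m_1$, $\|v\|\le m_2$, $\|M\|\le c_1$ and $\|H\|\le c_2$ everywhere, and $u$ and $v$ are $\mu_1$- and $\mu_2$-Lipschitz in $\theta$.

**Assumption 4.2 (Outer-loop bias).** Given the sampled path, $\hat u$ and $\hat v$ have means $u(\hat\theta^K)$ and $v(\hat\theta^K)$.

**Assumption 4.3 (Outer-loop variance).** Given the sampled path, their variances are at most $\sigma_1^2$ and $\sigma_2^2$.

The symbol $\mathcal O$ hides a factor depending only on $\alpha$ and the constants in these assumptions. The symbol $\mathcal O_K$ allows dependence on $K$ as well.

To quote the published bounds, set $B=1+\alpha c_2$, $V_1=B^2$, $V_2=2\alpha^2(m_1^2+3\sigma_2^2)$ and

$$
P=(V_1+\hat\Delta_H^2)^{K-1},\qquad Q=(V_1+\hat\Delta_H^2+\hat\sigma_H^2)^{K-1}.
$$

Theorem 4.5 of [1] asserts that

$$
\hat\Delta^K\lesssim(B+\hat\Delta_H)^{K-1}\big(\mathbb Ee+\hat\Delta_J+K-1\big), \tag{5}
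$$

$$
(\hat\sigma^K)^2\lesssim W:=P\,(\mathbb Ee^2+K-1)+(V_2+Q-P)\,D. \tag{6}
$$

The hidden constants are not specified there. The derivation of (6) absorbs factors $4^K$ and $6^K$.

### 4.1 The Conditional Error

Let $\mathbb E_0$ denote expectation given the sampled path. Everything follows from the identity

$$
\hat G-G=(\hat u-u_K)+T(\hat v-v_K)+(\hat T-T)\hat v. \tag{7}
$$

To state the resulting bound, define

$$
b=B+\alpha\hat\Delta_H,\qquad \beta=\sqrt{b^2+\alpha^2\hat\sigma_H^2},\qquad \varepsilon=\min\{e,1\},\qquad \kappa=\min\{K-1,1\}.
$$

Here $b$ bounds the mean of a factor $\hat A_i$, and $\beta$ bounds its root-mean-square effect on a unit vector.

**Lemma 4.4 (Conditional error).** *Let Assumptions 4.1–4.3 hold. Put $L=\max\{\mu_1,\mu_2,2m_1,2m_2\}$ and $S=\alpha\sum_{n=0}^{K-1}\beta^n$. Then*

$$
\big(\mathbb E_0\|\hat G-G\|^2\big)^{1/2}\le(\sigma_1+L\varepsilon)+c_1S\,(\sigma_2+L\varepsilon)+S\,(\sqrt D+2c_1\kappa)(m_2+\sigma_2). \tag{8}
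$$

*Proof.* See Appendix B. ∎

The three terms of (8) bound the three terms of (7), in order. The sampled path enters only through its endpoint.

### 4.2 Bias-Variance Analysis

Applying Lemma 4.4 to $\hat G$ bounds the variance, and applying it to $\mathbb E_0\hat G$ bounds the bias.

**Theorem 4.5 (Bias and variance).** *Under Assumptions 4.1–4.3, for every $K\ge1$ and $\alpha>0$,*

$$
\hat\Delta^K\le\mathcal O\Big(b^{K-1}\big(\mathbb E\varepsilon+\hat\Delta_J+\kappa\big)\Big), \tag{9}
$$

$$
(\hat\sigma^K)^2\le\mathbb E\|\hat G-G\|^2\le\mathcal O\Big(\beta^{2(K-1)}\big(\mathbb E\varepsilon^2+D+\kappa+\sigma_1^2+\sigma_2^2\big)\Big). \tag{10}
$$

*Proof.* See Appendix C.1. ∎

The constants depend neither on $K$ nor on the dimensions. In the notation of [1], the result reads as follows.

**Corollary 4.6 (The published form).** *Under the same assumptions:*

1. *The bias bound (5) holds with $\mathcal O$ if $\alpha\le1$, and with $\mathcal O_K$ for every $\alpha$.*
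2. *The variance satisfies*
$$
(\hat\sigma^K)^2\le\mathcal O_K(W+R),\qquad R=(\sigma_1^2+\sigma_2^2)+(Q-P)+PD. \tag{11}
$$
3. *Fix $N>0$ and allow the constant to depend on $K$ and $N$. Then (6) holds exactly as displayed in each of two regimes: (a) $K\ge2$ and $D,\hat\sigma_H\le N$; (b) $D\ge1/N$ and $\hat\Delta_H\le N$.*

*Proof.* See Appendix C.2. ∎

Each of the three terms of $R$ has a counterpart in the last explicit inequality of the proof in [1]. They are lost when that inequality is abbreviated to (6). Regime (a) covers any fixed problem with $K\ge2$ as the batch size varies.

### 4.3 Bounds That Vanish with the Errors

Like $K-1$ in (5) and (6), the term $\kappa$ remains even when all estimates are exact. The intermediate bias estimates in [1] are finer in this respect. Under the further hypotheses used there, changing one step of our proof removes this additive term.

**Proposition 4.7 (Vanishing bounds).** *Assume in addition that $H$ and $M$ are $\rho_2$- and $\lambda_2$-Lipschitz in $\theta$. Assume also that, given the past, $\hat g_i$ is unbiased with variance at most $\hat\sigma_{\rm In}^2/|\tau|$. Put $s=\min\{1,\hat\sigma_{\rm In}/\sqrt{|\tau|}\}$. Then, with constants also depending on $\rho_2$ and $\lambda_2$,*

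$$
\hat\Delta^K\le\mathcal O_K\big(b^{K-1}(s+\hat\Delta_J)+\kappa\, b^{K-2}\hat\Delta_H\big), \tag{12}
$$

$$
\mathbb E\|\hat G-G\|^2\le\mathcal O_K\big(\beta^{2(K-1)}(s^2+D)+\kappa\,\beta^{2(K-2)}(\hat\Delta_H^2+\hat\sigma_H^2)+\sigma_1^2+\sigma_2^2\big). \tag{13}
$$

*Proof.* See Appendix D.1. ∎

Equation (12) displays the two effects identified in [1]: a compositional term of order $|\tau|^{-1/2}$, and a polynomial of degree $K-1$ in the Hessian bias.

## 5 A Scalar Example

One family of problems shows both that (6) needs correcting and that (10) is sharp.

**Proposition 5.1 (Lower bound).** *Fix $K$, $\alpha$ and the constants in Assumptions 4.1–4.3. For any nonnegative values of $\hat\Delta_J,\hat\sigma_J,\hat\Delta_H,\hat\sigma_H$ and $\mathbb Ee^2$, there is a scalar problem with these values that satisfies our assumptions and those of [1], and for which*

$$
(\hat\sigma^K)^2\ge\sigma_1^2+\alpha^2\sigma_2^2\,(c_1^2+D)\,\beta^{2(K-1)}. \tag{14}
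$$

*Proof.* See Appendix D.2. ∎

**The missing terms are necessary.** Take $\sigma_2>0$ and $e=0$, and let $t\to\infty$ in the last two rows.

| Setting | Published bound $W$ | Variance is at least | Term needed |
|---|---|---|---|
| $K=1$, $D=0$ | $0$ | $\sigma_1^2+\alpha^2\sigma_2^2c_1^2$ | $\sigma_1^2+\sigma_2^2$ |
| $K=2$, $D=\hat\Delta_H=0$, $\hat\sigma_H=t$ | $V_1$ | $\alpha^4\sigma_2^2c_1^2t^2$ | $Q-P$ |
| $K=2$, $\hat\sigma_J=\hat\sigma_H=0$, $\hat\Delta_J=\hat\Delta_H=t$ | $V_1+(1+V_2)t^2$ | $\alpha^4\sigma_2^2t^4$ | $PD$ |

Each row contradicts (6), even with $\mathcal O_K$. It also contradicts (11) if the indicated term is deleted from $R$.

**No strength is lost.** The right side of (10) is $\mathcal O(\beta^{2(K-1)}(1+D))$. For $\sigma_2>0$ this matches (14) up to a constant, uniformly in $K$ and in all five error parameters. Consequently, for $\sigma_2>0$, any variance bound in these parameters that is valid under the assumptions follows from (10) up to a constant. This includes (6) on every range of parameters where it is true.

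## 6 Conclusion

The bias and variance bounds for the $K$-step meta-gradient estimator follow from one conditional inequality, applied once to the estimator and once to its conditional mean. The argument gives the bias bound of [1] in a sharper form and the variance bound in a corrected, optimal form. Like the original proof, it relies on independent batches given the sampled path, so it does not cover estimators that reuse one batch for several factors.

---

# Supplementary Material

Appendix A discusses the assumptions. Appendices B and C prove the main theorem and its corollary. Appendix D proves the two complementary propositions, on which the theorem does not depend.

## A Discussion of the Assumptions

The four norm bounds in Assumption 4.1 are the derivative forms of the Lipschitz conditions that [1] places on $J^{\rm Out}$ and $\nabla_\theta J^{\rm In}$. That paper also assumes a Lipschitz Hessian and unbiased inner gradients. Its proof further uses a Lipschitz constant $\lambda_2$ for $M$, which is not among its assumptions. Our Theorem 4.5 needs none of these three conditions.

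In [1], $\mu_1$ is introduced as a Lipschitz constant of $\nabla_\phi J^{\rm Out}$ in $\phi$, but step (ii) of the proof of the theorem applies it in $\theta$. We assume the version that is used. For $K\ge2$ the choice does not affect Theorem 4.5: using only the bounds $m_1,m_2$, one may replace $L\varepsilon$ in (8) by $2\max\{m_1,m_2\}=\mathcal O(\kappa)$.

For $K=1$, the printed version does not imply (5). Let $J^{\rm Out}$ be the classical example $\phi\theta\log(\phi^2+\theta^2)$, multiplied by a smooth compactly supported function equal to $1$ on the disc of radius $2$. It is $C^1$ with bounded gradient, and $\partial_\phi^2J^{\rm Out}$ and $\partial_\theta^2J^{\rm Out}$ are bounded on $\mathbb R^2\setminus\{0\}$. So the printed conditions hold.

Take $J^{\rm In}=0$, $\phi=\theta^0=0$ and $\alpha=1$. For $0<t<1$, let $\hat g_0$ equal $1$ with probability $t/(1+t)$ and $-t$ otherwise, so that it is unbiased. Let all other estimates be exact. Since $u(\theta)=2\theta\log|\theta|$ on $[-1,1]$,

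$$
\mathbb Ee=\frac{2t}{1+t},\qquad \hat\Delta^1=\frac{2t\log(1/t)}{1+t}.
$$

Thus $\hat\Delta^1/\mathbb Ee\to\infty$ as $t\to0$.

## B Proof of Lemma 4.4

Condition on the sampled path throughout. For a random matrix $X$, define

$$
\|X\|_{\rm ms}=\sup_{\|w\|=1}\big(\mathbb E_0\|Xw\|^2\big)^{1/2},
$$

where $w$ is nonrandom. By Minkowski's inequality this is a norm. It is the spectral norm on nonrandom matrices and the root mean square on column vectors. It has two further properties.

- **(a)** If $X$ and $Y$ are independent, then $\|XY\|_{\rm ms}\le\|X\|_{\rm ms}\|Y\|_{\rm ms}$. Indeed, integrating over $X$ first gives $\mathbb E_0\|XYw\|^2\le\|X\|_{\rm ms}^2\,\mathbb E_0\|Yw\|^2$.
- **(b)** If $X$ is the average of $n\ge1$ independent copies of $\tilde X$, then $\|X\|_{\rm ms}^2\le\|\mathbb E_0\tilde X\|^2+\mathbb V[\tilde X]/n$. Indeed, $\mathbb E_0\|Xw\|^2=\|\mathbb E_0\tilde Xw\|^2+\mathbb V[\tilde Xw]/n$.

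Since $\hat T$ and $\hat v$ are independent, (7) and (a) give

$$
\|\hat G-G\|_{\rm ms}\le\|\hat u-u_K\|_{\rm ms}+\|T\|\,\|\hat v-v_K\|_{\rm ms}+\|\hat T-T\|_{\rm ms}\|\hat v\|_{\rm ms}. \tag{15}
$$

**Outer-loop factors.** We have $\|u(\hat\theta^K)-u_K\|\le\min\{\mu_1e,2m_1\}\le L\varepsilon$, and likewise for $v$. Assumptions 4.2 and 4.3 then give

$$
\|\hat u-u_K\|_{\rm ms}\le\sigma_1+L\varepsilon,\qquad \|\hat v-v_K\|_{\rm ms}\le\sigma_2+L\varepsilon,\qquad \|\hat v\|_{\rm ms}\le m_2+\sigma_2. \tag{16}
$$

**Inner-loop factors.** By (b), $\|\hat A_i\|_{\rm ms}\le\beta$ and $\|\hat M_i-M(\hat\theta^i)\|_{\rm ms}\le\sqrt D$. Also $\|A_i\|\le B\le\beta$. Applying (a) to each summand of (2) and (3) gives

$$
\|T\|\le c_1S,\qquad \|\hat T\|_{\rm ms}\le(c_1+\sqrt D)S. \tag{17}
$$

It follows that

$$
\|\hat T-T\|_{\rm ms}\le S(\sqrt D+2c_1\kappa). \tag{18}
$$

For $K\ge2$, this is the sum of the two bounds in (17). For $K=1$, we have $S=\alpha$ and $\hat T-T=\alpha(\hat M_0-M(\hat\theta^0))$, because both paths start at $\theta^0$.

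Substituting (16)–(18) into (15) gives (8). ∎

## C Proofs of Theorem 4.5 and Corollary 4.6

### C.1 Proof of Theorem 4.5

Since $\beta\ge B>1$, we have $S\le\alpha\beta^{K-1}\sum_{n\ge0}B^{-n}=(B/c_2)\beta^{K-1}$. So (8) gives

$$
\big(\mathbb E_0\|\hat G-G\|^2\big)^{1/2}\le\mathcal O\big(\beta^{K-1}(\varepsilon+\sqrt D+\kappa+\sigma_1+\sigma_2)\big). \tag{19}
$$

**Variance.** Square (19), average over the path, and use $\mathbb V[\hat G]\le\mathbb E\|\hat G-G\|^2$. This proves (10).

**Bias.** Each summand of $\hat G$ is a product of conditionally independent factors. Hence $\mathbb E_0\hat G$ is the estimator (3) on the same path, with $\hat u,\hat v,\hat M_i,\hat H_i$ replaced by their conditional means. This estimator has the same $\hat\Delta_J$ and $\hat\Delta_H$, and has $\sigma_1=\sigma_2=\hat\sigma_J=\hat\sigma_H=0$. For it, (19) reads

$$
\|\mathbb E_0\hat G-G\|\le\mathcal O\big(b^{K-1}(\varepsilon+\hat\Delta_J+\kappa)\big).
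$$

Since $\hat\Delta^K\le\mathbb E\|\mathbb E_0\hat G-G\|$, this proves (9). ∎

### C.2 Proof of Corollary 4.6

**Part 1.** In (9), use $\varepsilon\le e$, $\kappa\le K-1$ and $b\le\max\{1,\alpha\}(B+\hat\Delta_H)$.

**Part 2.** We have $\beta^2\le2\max\{1,\alpha^2\}(V_1+\hat\Delta_H^2+\hat\sigma_H^2)$. Put $z=\mathbb E\varepsilon^2+\kappa+\sigma_1^2+\sigma_2^2=\mathcal O(1)$. By (10), the variance is $\mathcal O_K$ of

$$
Q(z+D)=\big[P(\mathbb E\varepsilon^2+\kappa)+(Q-P)D\big]+\big[(Q-P)z+PD\big]+P(\sigma_1^2+\sigma_2^2).
$$

The first bracket is at most $W$, and the second is $\mathcal O(R)$. The last term is at most $R$ when $K=1$, since then $P=1$. It is $\mathcal O(W)$ when $K\ge2$, since then $P\le W$.

**Part 3.** It suffices to bound $R$ by a constant multiple of $W$. In regime (a), this follows from $1\le P\le W$, $D\le N$ and $Q\le(1+N^2)^{K-1}P$. In regime (b), $P$ is bounded and $1\le ND$, so $R$ is at most a constant times $(1+Q-P)D$. This is $\mathcal O(W)$ because $V_2>0$. ∎

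## D Proofs of the Propositions in Sections 4 and 5

### D.1 Proof of Proposition 4.7

Let $e_i=\|\hat\theta^i-\theta^i\|$. The exact update map is $B$-Lipschitz, and the gradient noise is centred given the past. Therefore

$$
\mathbb Ee_{i+1}^2\le B^2\,\mathbb Ee_i^2+\alpha^2\hat\sigma_{\rm In}^2/|\tau|,\qquad e_0=0,
$$

which is a variant of the path estimate in [3]. Hence $\eta=\min\{1,\max_{i\le K}e_i\}$ satisfies $\varepsilon\le\eta$ and $\mathbb E\eta^2\le\min\{1,\sum_i\mathbb Ee_i^2\}=\mathcal O_K(s^2)$.

Now condition on the path. Since $M$ and $H$ are bounded and Lipschitz, property (b) gives

$$
\|\hat M_i-M_i\|_{\rm ms}=\mathcal O(\sqrt D+\eta),\qquad \|\hat A_i-A_i\|_{\rm ms}=\mathcal O(\hat\Delta_H+\hat\sigma_H+\eta).
$$

Take $T_i$ from Proposition 3.1. Define $\hat T_0=0$ and $\hat T_{i+1}=\hat T_i\hat A_i+\alpha\hat M_i$, so that $\hat T_K=\hat T$. Then

$$
\hat T_{i+1}-T_{i+1}=(\hat T_i-T_i)\hat A_i+T_i(\hat A_i-A_i)+\alpha(\hat M_i-M_i).
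$$

By (a), the first term has norm at most $\beta\|\hat T_i-T_i\|_{\rm ms}$. The second vanishes for $i=0$, and $\|T_i\|\le\alpha c_1\sum_{n<i}B^n=\mathcal O_K(1)$ for $i\le K$. Iterating gives

$$
\|\hat T-T\|_{\rm ms}\le\mathcal O_K\big(\beta^{K-1}(\sqrt D+\eta)+\kappa\,\beta^{K-2}(\hat\Delta_H+\hat\sigma_H)\big).
$$

Insert this bound, (16) and $\|T\|=\mathcal O_K(1)$ into (15). Squaring and averaging proves (13). Applying (13) to the estimator $\mathbb E_0\hat G$, as in Appendix C.1, and taking square roots proves (12). ∎

### D.2 Proof of Proposition 5.1

For scalar $\phi$ and $\theta$, take

$$
J^{\rm In}=c_1\phi\theta+\tfrac12c_2\theta^2,\qquad J^{\rm Out}=m_1\phi+m_2\theta.
$$

Then $u,v,M,H$ are constant, so all the Lipschitz conditions hold. With independent standard Gaussians $\xi,\xi',\zeta_i,\zeta_i'$, let

$$
\hat u=m_1+\sigma_1\xi,\qquad \hat v=m_2+\sigma_2\xi',\qquad \hat M_i=c_1+\hat\Delta_J+\hat\sigma_J\zeta_i,\qquad \hat H_i=c_2+\hat\Delta_H+\hat\sigma_H\zeta_i'.
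$$

The last two are batch averages of Gaussian samples with variances $|\tau|\hat\sigma_J^2$ and $|\tau|\hat\sigma_H^2$. Adding independent centred Gaussian noise to the inner gradients produces any prescribed $\mathbb Ee^2$ and does not change $\hat G$.

Given $\hat T$, the variance of $\hat G$ is $\sigma_1^2+\sigma_2^2\hat T^2$. Hence $\mathbb V[\hat G]\ge\sigma_1^2+\sigma_2^2\,\mathbb E\hat T^2$.

Expand $\hat T^2$ using (3). The expectation of each term is a product of positive first and second moments. Keeping only the square of the summand $i=0$ gives

$$
\mathbb E\hat T^2\ge\alpha^2\big((c_1+\hat\Delta_J)^2+\hat\sigma_J^2\big)\beta^{2(K-1)}\ge\alpha^2(c_1^2+D)\beta^{2(K-1)},
$$

which proves (14). ∎
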